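# Learning to Form Large Teams: Regret Linear in Team Size for Every Payoff Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A labor platform that staffs jobs with teams sees how each team performed, but not who was responsible. How much output must it give up to learn whom to put together? Earlier regret bounds for this problem concern teams of two.

We treat teams of any size $k$, any finite distribution $p$ of worker types, and any deterministic payoff function. Informative teams can be exponentially rare, yet in a large market the cumulative regret per worker is only $O(k)$. One policy achieves this without knowing the payoff function, and the linear rate is optimal. With $m$ types, the rarest having probability $\delta$, the optimal regret under the worst payoff function lies, for large $k$, between absolute constant multiples of $k\sum_a\ln(1/p_a)$ and $\min\{m^2,1/\delta\}\,k\ln(1/\delta)$. When a team is as good as its weakest member, we find the exact leading constant. In that model, every policy that keeps proven workers together has regret exponential in $k$.

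## 1 Introduction

Much of the work sold on online labor platforms is done by teams, and a client's rating usually refers to the job as a whole. A platform must therefore infer individual abilities from joint outcomes. It can do so only by trying teams that may perform badly.

Johari, Kamble, Krishnaswamy and Li [8] modeled this problem for pairs of workers who are good with probability $p$ and bad otherwise. They asked whether proven workers should stay together or be used to evaluate unproven ones. In their Weakest Link model, a pair succeeds only if both members are good. There, the best policy that keeps proven workers together has regret $3(1-p)/4$ per worker. They showed that this is asymptotically optimal as $p\to1$ and can be improved when $p<1/3$.

Larger teams look far harder. If success requires $k$ good workers, a random team succeeds with probability $p^k$, and almost every outcome is an uninformative failure. With several types and an arbitrary payoff function, the platform may not even know which compositions to look for. One might expect the cost of learning to be exponential in $k$.

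We show that it is at most linear, whatever the payoff function. A team that can tell two types apart can recruit a copy of itself in $O(k)$ periods. An exponentially small stock of such teams therefore spreads through the market in $O(k^2)$ periods, each of which costs at most $1/k$ per worker.

*Arbitrary payoff functions.* Fix a prior on $m$ types with smallest probability $\delta$. For large $k$, the optimal regret per worker, maximized over payoff functions, lies between
$$c\,k\sum_a\ln\frac1{p_a}\qquad\text{and}\qquad C\min\Big\{m^2,\frac1\delta\Big\}\,k\ln\frac1\delta ,$$
where $c$ and $C$ are absolute constants (Theorem 2). It is thus $\Theta(k\ln(1/\delta))$ when the number of types is bounded, and $\Theta(km\ln m)$ when the prior is within a constant factor of uniform. The payoff function need not be monotone or symmetric. The upper bound with the factor $1/\delta$ is attained by a policy that is never told the payoff function.

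*Weakest Link model.* With teams of size $k$, the optimal regret is
$$\frac{p\ln(1/p)}{\max_{j\ge1}jp^j}\;k+O_p(\ln k)$$
(Theorem 11). To attain it, the platform keeps adding a few newcomers to teams of proven workers. Policies that never mix the two groups have regret of order at least $p^{2-k}/k$ (Proposition 10). For large teams, then, the question of [8] has the same answer at every $p\in(0,1)$: exploring with proven workers gives an exponential improvement.

*Organization of the paper.* Section 2 reviews earlier work and Section 3 sets up the model. Section 4 treats arbitrary payoff functions, Section 5 treats the Weakest Link model, and Section 6 concludes. All proofs are in the appendix.

## 2 Related Work

Our model and objective are those of [8], without the restrictions on team size, types and payoffs. Eichhorn, Banerjee and Kempe [6] keep pairs and binary types, but let an adaptive adversary choose the types. They obtain optimal or nearly optimal regret for every symmetric payoff function. Sentenac et al. [9] study pairs with noisy rank-one payoffs. None of these papers addresses how regret depends on team size.

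Observing a team is a form of group testing, which goes back to Dorfman [5]. Damaschke [3] introduced threshold tests, and Cheng, Jaggi and Zhou [2] treat general monotone tests. We borrow from this literature the idea of classifying items against a reference group whose outcome is sensitive to one added member; see Chan et al. [1]. Group testing usually counts tests and lets a reference group be reused freely. Here a worker joins only one team per period, so the main difficulty is to produce enough reference groups.

The same exclusivity constraint appears in parallel equivalence class sorting, studied by Devanny, Goodrich and Jetviroj [4]. There, any two items can be compared directly. We use their device of merging classifications two at a time through class representatives. For binary types, the correlation inequality in our lower bound is a case of Harris's inequality [7].

## 3 The Model

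1. **Workers and Types:** There are $N$ workers, where $N$ is a multiple of the team size $k\ge2$. Their types are hidden and drawn independently from a distribution $p$ on a set $\Theta$ of $m\ge2$ types. We write $\delta=\min_a p_a>0$ and $\ell=\ln(1/\delta)$. Note that $m\le1/\delta$.

2. **Decisions and Feedback:** In each period $t=1,2,\dots$ the platform partitions the workers into teams. A team is an ordered $k$-tuple, so its positions may represent roles. A team with types $z\in\Theta^k$ earns $f(z)\in[0,1]$, and the platform observes this payoff.

3. **Policies:** A policy $\phi$ chooses each partition from the past observations, possibly at random. It may depend on $f$ and $p$ unless we say otherwise.

4. **Objective:** Let $W(S)$ be the largest total payoff of a partition of the worker set $S$, and let $\mathcal N$ be the whole workforce. If $P_t$ is the total payoff in period $t$, define
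$$\mathrm{Regret}_N(\phi)=\frac1N\,\mathrm E\sum_{t\ge1}\big(W(\mathcal N)-P_t\big),\qquad R(k,p,f)=\limsup_{N\to\infty}\ \inf_\phi\ \mathrm{Regret}_N(\phi).$$

Each period contributes at most $1/k$ to the regret. Constants in $O(\cdot)$ are absolute. Constants in $O_p(\cdot)$ may depend on $p$, but not on $f$ or $k$. All our lower bounds on $R$ also hold with $\liminf$ in place of $\limsup$.

### 3.1 Contexts and tests

A *context* is a team with one vacant position. It *separates* types $a$ and $b$ if filling the vacancy with these two types gives different payoffs.

Types that no possible context separates can be merged without changing the problem. Merging cannot increase $m$ or decrease $\delta$, and if one type remains the regret is zero. In proving upper bounds we therefore assume that some context separates each pair of types.

A *test* is a team whose payoff the policy uses. Our policies ignore all other payoffs, and workers with no prescribed team are grouped arbitrarily. A worker is *fresh* until it is allotted to some testing procedure. Fresh workers are allotted by index, so their types are independent draws from $p$, independent of everything that came before. We use three simple facts.

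- Given $u$ disjoint contexts and $v$ other workers, a cyclic schedule tests every worker in every context in $\max\{u,v\}$ periods.
- Inserting one test into a planned partition breaks at most $k$ planned teams.
- *Exhaustive search* tests every possible team in at most $N^k$ periods and incurs no regret afterwards.

### 3.2 A fluid benchmark

Let $n_a(z)$ be the number of entries of $z$ equal to $a$. Let $V$ be the maximum of $\mathrm E_\mu f(z)$ over distributions $\mu$ on $\Theta^k$ with $\mathrm E_\mu n_a(z)=kp_a$ for every $a$. From now on, $\mu$ denotes a maximizer.

**Lemma 1.** *For a fixed set $S$ of $n$ workers, with $n$ a multiple of $k$,*
$$nV/k-\sqrt{mkn}\ \le\ \mathrm E\,W(S)\ \le\ nV/k .$$

## 4 Arbitrary Payoff Functions

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for every prior $p$ and all $k$ sufficiently large in terms of $p$,*
$$c\,k\sum_{a\in\Theta}\ln\frac1{p_a}\ \le\ \sup_f R(k,p,f)\ \le\ C\min\Big\{m^2,\frac1\delta\Big\}\,k\ln\frac1\delta .$$

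The sum on the left is at least $\max\{\ell,\ m\ln m\}$, which gives the two tight cases stated in the introduction. The theorem follows by combining Propositions 4, 7 and 9 below.

### 4.1 A lower bound on expected regret

Choose a nonempty set $Z\subsetneq\Theta$ of unproductive types, with total probability $p_Z$. Let $f_Z$ equal $1$ if all members have the same type and that type is outside $Z$, and $0$ otherwise. Call a worker *certified* once it has been in a team that earned $1$. No policy can make the number of certified workers grow quickly.

**Lemma 3 (Growth of the certified population).** *Consider any policy under $f_Z$. For $a\notin Z$, let $Nx_a(t)$ be the expected number of certified workers of type $a$ after period $t$. Put $\pi=p_a/(p_a+p_Z)$, and let $g\ge\max_{1\le j<k}j\pi^j/(k-j)$. Then*
$$x_a(t)\le \pi^k\,\frac{(1+g)^t-1}{g}. \tag{1}$$
*Moreover, for any nonnegative integers $T_a$,*
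$$\mathrm{Regret}_N(\phi)\ge\sum_{a\notin Z}\sum_{t=1}^{T_a}\Big(\frac{p_a-x_a(t)}{k}-\frac1N\Big). \tag{2}$$

**Proposition 4 (Lower bound for every prior).** *Let $k\ge3$, and let $Z$ consist of the $\lceil m/2\rceil$ most likely types. Then*
$$R(k,p,f_Z)\ge\frac{k-2}{1152}\sum_{a\in\Theta}\ln\frac1{p_a}.$$

### 4.2 A policy that does not know the payoff function

The platform cannot see types, but it can give them arbitrary *names* $1,\dots,m$ and use those names consistently.

**Definition (Kit).** A *kit* has its own bijection between types and names. For each pair $\{a,b\}$ of names, it contains a context that separates $a$ and $b$, together with two *witnesses*: workers known to have the names $a$ and $b$. All the workers in a kit are distinct, so it has $m-1$ witnesses of each name.

A kit can *name* any $r$ outside workers in at most $r+m^2$ periods. It tests them, along with one witness of each name, in all its contexts. Each worker's vector of payoffs then agrees with that of exactly one of these witnesses.

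Separating contexts may be exponentially rare. We collect them through a tournament in which families of contexts are pooled and redundant members are discarded.

**Lemma 5 (Seeding).** *There is a procedure that uses at most $B=\delta^{-O(k)}$ fresh workers and $O(km\ell/\delta)$ periods, and produces a kit with probability at least $1/2$. Otherwise it reports failure.*

To copy a context, we replace its members one at a time, accepting a newcomer whenever the two witnesses are still separated. The copy may have a different composition from the original, and neither composition needs to be known.

**Lemma 6 (Copying).** *There is a procedure that takes any kit, uses $F$ fresh workers and $O((k+m)/\delta)$ periods, and produces a second, disjoint kit with probability at least $0.99$. Otherwise it reports failure. The original kit is preserved. Here $4m^2k\le F=O(m^2k\ell/\delta)$.*

Enlarge $B$ if necessary so that it is an integer with $B\ge F$. Let $K$ be the largest power of two not exceeding $N/(12F)$.

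**Self-Copying Kits:**

1. *Seed.* Make $\lfloor N/(2B)\rfloor$ seeding attempts in parallel, and keep $K_0=\lfloor N/(16B)\rfloor$ kits.
2. *Grow.* In generation $i$, each of the $K_i$ kits attempts a copy, and $K_{i+1}=\min\{2K,\lceil3K_i/2\rceil\}$ kits are kept. Stop at $2K$ kits. If Step 1 or 2 ever yields too few kits, switch to exhaustive search.
3. *Name.* Split the workforce by index into $K$ groups, as equal as possible with sizes divisible by $k$. Assign two kits $A_i,A_i'$ to group $i$. First, $A_i'$ names one witness of each name from $A_i$, and adopts the names of $A_i$. Next, $A_i$ names the members of group $i$ that lie outside $A_1\cup\dots\cup A_K$. Finally, $A_i'$ names the rest of the group.
4. *Merge.* Arrange the groups as the leaves of a complete binary tree. A *district* of level $j$ is the union of the $2^j$ groups below a node. Two sibling districts merge when a kit of the first names one witness of each name from a kit of the second. This gives them common names. Merge in parallel up to level $j_0=\lceil\log_2(km^k)\rceil$. The kits of each district now hold at least $km^k$ witnesses of each name. In one period, each district tests all $m^k$ tuples of names, and so learns $f$ in its own names.
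5. *Exploit.* Each district plays an optimal partition of its own workers. Merging continues, with its tests inserted into these partitions, until one district remains.

**Proposition 7 (Regret of Self-Copying Kits).** *The policy depends only on $N,k,m,\delta$. There is an absolute constant $C$ such that, for all $k\ge2$, all $f$ and $p$, and all $N\ge\delta^{-Ck}$, its regret is at most*
$$C\,(k+m^2)\,\frac1\delta\ln\frac1\delta .$$

### 4.3 Priors with rare types

When one type is very rare, Self-Copying Kits can spend too long on distinctions that matter to few teams. A better policy learns the cheap distinctions first, and exploits them while it learns the expensive ones.

Define the *load* of a tuple of types, with or without a vacancy, by
$$\lambda(z)=\max_a n_a(z)/p_a .$$
This is roughly the number of workers one must screen to assemble $z$. Write $a\sim_L b$ if no context of load at most $L$ separates $a$ and $b$. This is an equivalence relation, and it becomes finer as $L$ grows.

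For the rest of this section $p$ is fixed and $k$ is large. *With high probability* (w.h.p.) means with probability at least $1-e^{-c_pk}$, for some $c_p>0$ depending only on $p$.

**Lemma 8 (Resampling).** *Suppose $\lambda(z)\le L$. Replace each entry of $z$ independently by a draw from $p$ conditioned on that entry's $\sim_{L+k/m}$ class. If $z$ is a full tuple, its payoff is unchanged w.h.p. If $z$ has a vacancy, then w.h.p. its payoff is unchanged for every type placed in the vacancy.*

So a team of low load can be built from coarsely classified workers. An optimal partition cannot contain many teams of high load, because
$$\mathrm E_\mu\lambda(z)\le\sum_a\mathrm E_\mu n_a(z)/p_a=mk. \tag{3}$$

**Coarse-to-Fine:** Divide the workforce into blocks. Each block has a reserve of $r=kB+k\lceil8m/\delta\rceil$ workers and $k^5r$ ordinary workers. Each block runs Steps 1–3 separately. Any position that cannot be filled as prescribed is filled arbitrarily.

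1. *Calibrate.* Make $k$ seeding attempts in the reserve. Use one resulting kit to name the remaining $k\lceil8m/\delta\rceil$ reserve workers, and round the frequency of each name to the nearest value $p_a$. There are at most $m!$ ways of writing $f$ in terms of names. Find the right one by repeatedly testing a tuple on which two surviving candidates disagree. The block now has $p$ and $f$ in its own names, and we identify names with types.

2. *Classify.* Run phases $s=0,\dots,\lceil\log_2(1/\delta)\rceil$, and put $L_s=2^sk$. Each phase ignores the outcomes of earlier phases and proceeds as follows.
   - Choose $L\in[L_s,2L_s]$ such that $\sim_L$ and $\sim_{L+k/m}$ coincide. Choose at most $m-1$ context compositions, each of load at most $L$, whose payoffs determine the $\sim_L$ class of a type.
   - A *station* is a set of disjoint contexts that give every type the same payoffs as these compositions. Build one station from the named reserve workers.
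   - In each generation, every station classifies a new batch of $4mL_s$ ordinary workers. It then builds what it takes to be another station, by filling each position with a batch member of the right class. Stop when every ordinary worker has been classified.

3. *Exploit.* Divide the ordinary workers by index into cells of size $k^5$. After each phase, each cell draws $k^4$ tuples from $\mu$ and fills their positions, as far as possible, with its workers of the right classes. It plays these teams during the next phase, with that phase's tests inserted.

4. *Finish.* After the last phase, start Self-Copying Kits from scratch on the whole workforce. Keep playing the teams from Step 3, with its tests inserted, until it reaches its Step 5 or switches to exhaustive search. Follow it from then on.

**Proposition 9 (Regret of Coarse-to-Fine).** *For every $p$, all sufficiently large $k$, and every $f$,*
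$$R(k,p,f)\le O\big(m^2k\ln(1/\delta)\big)+O_p(1).$$

## 5 Weakest Link

Now let $\Theta=\{0,1\}$ and $f(z)=\min_iz_i$. In this section $p\in(0,1)$ denotes the probability of type $1$. This is the payoff function $f_Z$ with $Z=\{0\}$, and the certified workers are exactly those known to be good. The following definition extends the one in [8].

**Definition (Non-learning policy).** A policy is *non-learning* if none of its teams contains both a certified and an uncertified worker.

**Proposition 10 (Lower bound for non-learning policies).** *Every sequence of non-learning policies satisfies*
$$\liminf_{N\to\infty}\mathrm{Regret}_N(\phi)\ge\frac{(p-p^k)^2}{2k\,p^k}.$$

Let $\gamma=\max_{j\ge1}jp^j$, where $j$ ranges over the integers, and let $j^*$ attain the maximum.

**Apprenticeship:**

1. In period 1, test $\lfloor N/(2k)\rfloor$ disjoint teams. The other workers stay fresh.
2. In each of the periods $2,\dots,T$, split the certified workers into groups of $k-j^*$ and complete each group with $j^*$ fresh workers. Here $T$ is the first $t$ for which $\frac12p^k\big(1+\frac{\gamma}{k-j^*}\big)^{t-1}\ge p^{j^*}/8$.
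3. Test each uncertified worker with $k-1$ certified ones, and then play an optimal partition forever.

If Step 2 runs out of fresh workers, or ends with fewer than $p^{j^*}N/16$ certified workers, switch to exhaustive search.

**Theorem 11 (Optimal regret for large teams).** *For fixed $p\in(0,1)$, as $k\to\infty$,*
$$R(k,p,\min)=\frac{p\ln(1/p)}{\gamma}\,k+O_p(\ln k),$$
*and Apprenticeship attains this bound. For $p\le1/2$ the leading term is $k\ln(1/p)$.*

Together with Theorem 2, this shows that for $p\le1/2$ and large $k$, the Weakest Link is the hardest payoff function on binary types, up to an absolute constant factor. Proposition 4 also shows that pairs are exceptional. Their optimal regret is at most $3/4$ for all $p$ [8], whereas for every $k\ge3$ it diverges as $p\to0$.

**Comment 1.** Proposition 7 requires a market exponentially large in $k$, and this cannot be avoided. In the Weakest Link model, suppose $8k/p\le N\le p^{-k/3}$. With probability at least $3/4$ there are at least $k$ good workers. Until its first success, a policy plays a sequence of teams that does not depend on the types. By a union bound, with probability at least $1/2$ no team succeeds in the first $t=\lfloor kp^{-k}/(2N)\rfloor$ periods. Every policy therefore has regret at least $t/(4N)$, which is exponential in $k$.

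## 6 Conclusion

In a large market with finitely many types, efficient team formation needs no structural assumption on how abilities combine. The cost per worker is at most linear in the team size, and this rate is attained by the Weakest Link model. There, using proven workers to evaluate others is what separates linear from exponential regret.

Two questions remain open. For skewed priors on many types, the bounds of Theorem 2 differ by a factor of order at most $m^2$, and we do not know whether $k\sum_a\ln(1/p_a)$ is always the true order. Also, our feedback is noiseless, as in [6, 8], and we have not determined the optimal dependence on $k$ under noise.

## Appendix A. Proofs of all results

We repeatedly use the following form of Chernoff's bound. If $X$ is binomial with mean at least $8y$, then
$$\Pr(X\le y)\le e^{-3y}. \tag{4}$$
In particular, put $v=\lceil8m/\delta\rceil$. A set of $v$ fresh workers contains at least $m$ workers of each type, except with probability at most $me^{-3m}<0.005$.

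**Proof of Lemma 1.** Take a uniformly random team from an optimal partition of $S$. The distribution of its types is feasible in the definition of $V$, which gives the upper bound.

For the lower bound, draw $n/k$ independent tuples from $\mu$. Let $Y_a$ count their entries of type $a$, and let $X_a$ count the workers of type $a$ in $S$. Both have mean $np_a$. Also $\operatorname{Var}X_a\le np_a$, and $\operatorname{Var}Y_a\le nkp_a$ because $n_a(z)^2\le k\,n_a(z)$.

Fill as many positions as possible with workers of the prescribed types. The expected number of unfilled positions is
$$\tfrac12\sum_a\mathrm E|Y_a-X_a|\le\tfrac12\sum_a\sqrt{2nkp_a}\le\sqrt{mkn}.$$
Each unfilled position spoils at most one team. ∎

**Proof of Lemma 3.** Condition on the policy's internal randomness, and let the history also record the common type of each successful team. A type assignment is consistent with a history exactly when the certified workers have their recorded types and every failed team earns $0$.

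Let $S$ be a set of uncertified workers. Condition on the history and on all types outside $S$. Members of $S$ have been only in failed teams, and a team containing a type from $Z$ always fails. So if assigning type $a$ to all of $S$ is consistent, then every assignment in $(\{a\}\cup Z)^S$ is consistent. It follows that
$$\Pr(\text{all of $S$ has type }a\mid\text{history})\le\pi^{|S|}.$$

In the next period, a team can certify new workers of type $a$ only if all its certified members have type $a$. Suppose it has $j$ uncertified members.

- If $1\le j<k$, it certifies at most $j\pi^j\le g(k-j)$ such workers in expectation, and $k-j$ is its number of certified members.
- If $j=k$, it certifies at most $k\pi^k$ such workers in expectation.

Summing over teams gives
$$x_a(t+1)\le(1+g)\,x_a(t)+\pi^k,\qquad x_a(0)=0, \tag{5}$$
and (1) follows.

Let $N_a$ be the number of workers of type $a$, and let $s_a(t)$ be the number of successful teams of type $a$ in period $t$. The loss in that period is $\sum_{a\notin Z}(\lfloor N_a/k\rfloor-s_a(t))$, and every term is nonnegative. We have $\mathrm E\lfloor N_a/k\rfloor\ge Np_a/k-1$ and $\mathrm E\,s_a(t)\le Nx_a(t)/k$. This proves (2). ∎

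**Proof of Proposition 4.** Fix $a\notin Z$. Since $p_Z\ge1/2$, we have $\pi\le1/2$ and $\pi\le2p_a$, and hence $\pi^2\le p_a$. For $1\le j<k$ we have $(j+1)(k-j)\ge k$ and $j(j+1)2^{1-j}\le3$. We may therefore take $g=3\pi/k$ in Lemma 3.

Put $y=\pi^{2-k}$ and $T=(\ln y)/(8g)$. Since $y\ge2^{k-2}$, we have $k\le3\sqrt y$. By concavity of the fourth root, $y^{1/8}-1\le\sqrt y/4$. For $t\le T$, inequality (1) now gives
$$x_a(t)\le\frac{k\pi}{3y}\big(y^{1/8}-1\big)\le\frac\pi4\le\frac{p_a}2 .$$
Also $x_a(1)\le\pi^k\le\pi/4$. So $x_a(t)\le p_a/2$ for at least $\max\{1,\lfloor T\rfloor\}\ge T/2$ periods. As $N\to\infty$, type $a$ contributes to (2) at least
$$\frac{p_aT}{4k}=\frac{p_a(k-2)\ln(1/\pi)}{96\pi}\ge\frac{k-2}{384}\ln\frac1{p_a}.$$
The types outside $Z$ are the $\lfloor m/2\rfloor\ge m/3$ rarest ones. They account for at least a third of $\sum_a\ln(1/p_a)$. ∎

**Proof of Lemma 5.** *The tournament.* A family of height $0$ is a single context made of fresh workers, with a uniformly random vacant position.

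To make a family of height $i+1$, take two independent families of height $i$ and a panel of $q=\lceil\delta^{-1}\ln(16m^2)\rceil$ fresh workers. Test every panel member in every context of both families. Then scan the contexts, keeping one only if it distinguishes two panel members that the contexts kept so far do not. The panel has at most $m$ types, so at most $m-1$ contexts are kept. They distinguish the same pairs of panel members as the two families did.

Fix two types, and let $\alpha_i$ be the probability that a family of height $i$ separates them. Then $\alpha_0\ge\delta^{k-1}/k$. Put $\varepsilon=1/(8m^2)\le1/32$. The panel contains both types with probability at least $1-2e^{-\delta q}\ge1-\varepsilon$, so
$$\alpha_{i+1}\ge(1-\varepsilon)\big(1-(1-\alpha_i)^2\big).$$
While $\alpha_i\le1/2$, this gives $\alpha_{i+1}\ge1.4\,\alpha_i$. Once $\alpha_i\ge1/2$, it gives $1-\alpha_{i+1}\le\varepsilon+(1-\alpha_i)/2$. Hence $1-\alpha_h\le3\varepsilon$ at some height $h=O(k\ell)$ that depends only on $k,m,\delta$.

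*Assembling the kit.* Build $1+\binom m2$ families of height $h$ in parallel. Test $v$ fresh workers in the first family. Report failure unless there are $m$ distinct payoff vectors, each shared by at least $m-1$ workers. If there are, these vectors correspond exactly to the $m$ types, and we use them as names.

Give each pair of names two witnesses of its own and one of the remaining families. Test the witnesses in that family and keep a context that separates them. Report failure if there is none.

The remaining families are independent of the naming. The total probability of failure is therefore at most $2\binom m2\cdot3\varepsilon+0.005<1/2$. The procedure takes $O(hq+v+m)=O(km\ell/\delta)$ periods. It uses $O(m^22^h(k+q)+v)=\delta^{-O(k)}$ workers. ∎

**Proof of Lemma 6.** Treat all the contexts in parallel. For each one, start with a working context equal to the original.

In one trial, put a fresh worker into the first position still held by an original member, and test the result with the two witnesses. Keep the newcomer if the two payoffs differ, and otherwise undo the change. A trial takes two periods. It succeeds whenever the newcomer has the type of the displaced member, so its conditional success probability is at least $\delta$.

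After $k-1$ successes, the working context consists entirely of new workers and separates the same two names. The displaced members then re-form the original context, as they also do if the attempt is abandoned.

Allow $\tau=\lceil8(k+\ln m)/\delta\rceil$ trials per context. By (4), the probability that some context is unfinished is at most $\binom m2e^{-3k}m^{-3}<0.001$.

Finally, use the original kit to name $v$ fresh workers. Except with probability $0.005$, this supplies $m-1$ new witnesses of each name. The total time is at most $2\tau+v+m^2=O((k+m)/\delta)$. The number of fresh workers is $F=\binom m2\tau+v$, which satisfies the stated bounds. ∎

**Proof of Proposition 7.** *Feasibility.* Since $B\ge F$ and $K>N/(24F)$, we have $K_0\le2K$. Step 1 uses at most $N/2$ workers. The numbers of kits attempting a copy in successive generations grow by a factor of at least $3/2$ and stay below $2K$. Step 2 therefore uses at most $6KF\le N/2$ fresh workers, and it has $O(\ln B)=O(k\ell)$ generations. If $N\ge\delta^{-Ck}$ with $C$ large, then $K\ge2^{j_0}$ and $K_0\ge\sqrt N$.

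*Exhaustive search.* Given the past, attempts made in parallel are independent. By Lemmas 5 and 6 and Hoeffding's inequality, the policy switches to exhaustive search with probability at most $O(k\ell)\,e^{-\Omega(\sqrt N)}$. The search costs at most $N^k$. Since $k$ and $k\ell$ are $O(\ln N)$, it contributes $O(1)$ to the expected regret.

*Steps 1–4.* These steps take, respectively,
$$O(km\ell/\delta),\qquad O\big(k\ell(k+m)/\delta\big),\qquad O(F),\qquad O(m^2k\ln m)$$
periods. For Step 3 we used that each group has at most $N/K+k=O(F)$ members. The total is $O(k(k+m^2)\ell/\delta)$ periods, which cost $O((k+m^2)\ell/\delta)$ per worker.

For later use, we note that these steps make $O(m^2N)$ tests. Seeding and copying make $O(m^2)$ tests per fresh worker allotted. Naming and merging make $O(m^2N+m^3K)$ tests, and $mK\le N$.

*Step 5.* At level $j$ there are $K2^{-j}$ districts $D$. They are fixed sets of workers, and $K\le N/(m^2k)$. By Lemma 1 and the Cauchy–Schwarz inequality,
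$$\mathrm E\Big[W(\mathcal N)-\sum_DW(D)\Big]\le\sum_D\sqrt{mk|D|}\le\sqrt{mkNK2^{-j}}\le N2^{-j/2}.$$
The quantity in brackets is nonnegative, so the bound still holds after restricting to the event that Step 5 is reached.

Merging makes at most $m^2K2^{-j}$ tests per period, and these break at most $N2^{-j}$ teams. Each level lasts $O(m^2)$ periods. Summing over $j$ gives regret $O(m^2)$ per worker. Once one district remains, the policy plays an optimal partition forever. ∎

**Proof of Lemma 8.** Write $n_a=n_a(z)$. Give the $i$th position of type $a$ the key $i/n_a$, and resample the positions one at a time in order of increasing key. After any step there is a $t\in[0,1]$ such that, for every $a$, between $tn_a-1$ and $tn_a$ of the positions originally of type $a$ have been resampled.

Let $Q$ be the class of $a$, and let $p_Q$ be its probability. Since $\sum_{b\in Q}n_b\le p_QL$, the expected number of entries of type $a$ after this step is at most
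$$(1-t)n_a+1+t\,\frac{p_a}{p_Q}\sum_{b\in Q}n_b\le p_aL+1 .$$
By Hoeffding's inequality and a union bound over steps and types, w.h.p. no count ever exceeds its mean by more than $\delta k/(2m)$.

On this event, every intermediate tuple has load at most $L+2/\delta+k/(2m)$, whichever type fills a vacancy. For large $k$ this is at most $L+k/m$. Each step then exchanges two $\sim_{L+k/m}$-equivalent types in a context of load at most $L+k/m$, so it leaves the payoff unchanged. ∎

**Proof of Proposition 9.** Note that polynomially many (in $k$) of the high-probability events below hold together with high probability.

*Calibration.* Some seeding attempt succeeds with probability at least $1-2^{-k}$. By (4) and Hoeffding's inequality, w.h.p. the named workers include $mk$ of each type, and all rounded frequencies are correct. Each further test discards a wrong candidate for $f$ and never the right one. So calibration is correct w.h.p. It takes $O_p(k)$ periods and costs $O_p(1)$ per worker. We condition on its being correct, which does not affect the ordinary workers' types.

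*Classification.* Consider the relations $\sim_L$ at the $m+1$ values $L=L_s+ik/m$, for $0\le i\le m$. They are nested, and each has between $1$ and $m$ classes. Two consecutive ones therefore coincide, so the required $L$ exists. The required compositions can be chosen greedily, each splitting a set of types that the earlier ones did not.

Suppose a true station classifies a batch. A new station needs at most $(m-1)p_QL$ workers of class $Q$. The batch contains $4mL_sp_Q\ge2mp_QL$ of them in expectation, and $L\ge k$, so w.h.p. there are enough. Given their classes, the chosen workers have independent types, drawn from $p$ conditioned on those classes. By Lemma 8, the new contexts form a true station w.h.p.

The number of stations doubles in each generation. Phase $s$ therefore has $O(\ln(k^5r))=O(k\ell)$ generations and lasts $O(mk\ell L_s)$ periods. A given worker is classified correctly if all the $O(k\ell)$ copies in the ancestry of its station were correct. Hence, for any given cell, all $k^5$ labels are correct w.h.p.

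*Exploitation.* First suppose that a cell is given the true classes of phase $s$. By the calculation in Lemma 1, the expected number of unfilled positions is at most $\sqrt m\,k^3$. By Lemma 8, a completely filled tuple $z$ with $\lambda(z)\le L_s$ earns $f(z)$ w.h.p.

The actual labels agree with the true classes w.h.p., and the reserve is at most a $k^{-5}$ fraction of the block. The planned teams therefore fall short of $V/k$, per worker and per period, by at most
$$\frac{\mu(\lambda>L_s)}k+O_p(k^{-2}) \tag{6}$$
in expectation. The error term also absorbs the chance of a wrong calibration. By Lemma 1, expression (6) bounds their regret. Workers left outside the blocks add $o(1)$ as $N\to\infty$.

*Adding up.* Phase $0$ costs $O(m\ell L_0)$ per worker, and (6) applies during phase $s+1$. By (3), the main terms sum to
$$O(m\ell)\Big(L_0+\sum_sL_{s+1}\,\mu(\lambda>L_s)\Big)\le O(m\ell)\big(k+4\,\mathrm E_\mu\lambda\big)=O(m^2k\ell).$$
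The phases last $O_p(k^2)$ periods in all, so the error terms sum to $O_p(1)$. Each of the $O(\ell)$ phases makes at most $m$ tests per worker, and each test breaks at most $k$ teams. This adds $O(mk\ell)$.

In the last phase $L_s\ge k/\delta$, so $\mu(\lambda>L_s)=0$. By the proof of Proposition 7, Steps 1–4 of Self-Copying Kits last $O_p(k^2)$ periods and make $O(m^2N)$ tests. Running them alongside the planned teams therefore costs $O_p(1)+O(m^2k)$ per worker. Its Step 5 and its exhaustive search add $O(m^2)$. ∎

**Proof of Proposition 10.** Here $\pi=p$. A non-learning policy has no team with $1\le j<k$ uncertified members. The argument leading to (5) therefore gives $x_1(t)\le tp^k$. By (2), the limiting regret is at least
$$\frac1k\sum_{t\ge1}(p-tp^k)^+\ge\frac1k\int_1^\infty(p-tp^k)^+\,dt=\frac{(p-p^k)^2}{2kp^k}.\qquad∎$$

**Proof of Theorem 11.** *Lower bound.* For $1\le j<k$, the inequality $(j+1)(k-j)\ge k$ gives
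$$\frac{jp^j}{k-j}=\frac{jp^j}k+\frac{j^2p^j}{k(k-j)}\le\frac\gamma k+\frac{j^2(j+1)p^j}{k^2}.$$
So Lemma 3 applies with $g=\gamma/k+C_p/k^2$, where $C_p=\max_jj^2(j+1)p^j$. By (1), we have $x_1(t)\le p^ke^{gt}/g\le1/k$ for all $t$ up to
$$\frac1g\ln\frac{g}{kp^k}=\frac{k^2\ln(1/p)}\gamma-O_p(k\ln k).$$
By (2), each of these periods contributes at least $(p-1/k)/k$ as $N\to\infty$. Hence
$$R(k,p,\min)\ge\frac{p\ln(1/p)}\gamma\,k-O_p(\ln k).$$

*Upper bound.* Write $j=j^*$ and $\xi_t=\frac12p^k\big(1+\frac\gamma{k-j}\big)^{t-1}$. For large $k$,
$$T=\frac{k^2\ln(1/p)}\gamma+O_p(k),\qquad \frac{p^j}8\le\xi_T\le\frac{p^j}4 .$$

Each test in Step 2 independently certifies $j$ new workers with probability $p^j$. The horizon $T$ does not depend on $N$. Fix any $\eta>0$. By Hoeffding's inequality and induction on $t$, the certified fraction stays within $\eta$ of $\xi_t$ for all $t\le T$, as long as fresh workers last, except with probability exponentially small in $N$.

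Along the trajectory $\xi_t$, Step 2 uses a fraction
$$\sum_{t<T}\frac{j\,\xi_t}{k-j}=\frac{\xi_T-\xi_1}{p^j}\le\frac14$$
of the workforce as fresh workers, and a fraction at least $1/2$ is available. Taking $\eta$ small, we see that exhaustive search has probability exponentially small in $N$. It therefore contributes $o(1)$ to the regret.

Otherwise Step 3 takes $O_p(k)$ periods, after which there is no regret. Each earlier period costs at most $\mathrm E\,W(\mathcal N)/N\le p/k$. The limiting regret of Apprenticeship is thus at most
$$\frac pk\big(T+O_p(k)\big)=\frac{p\ln(1/p)}\gamma\,k+O_p(1).$$

Finally, if $p\le1/2$ then $jp^{j-1}\le1$ for all $j\ge1$, so $\gamma=p$. ∎
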